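\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}

\title{Ribbons from Limited Independence: Power $\Phi$-Entropies, Thresholds, and Total Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

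\begin{abstract}
Wang and Gohari proved that the $\Phi$-ribbon of $n$ random variables that are $k$-wise independent contains every $\lambda\in[0,1]^n$ of total weight at most $k$, and that this is optimal for $\Phi(t)=t\log t$. We show that the guaranteed region is much larger for $\Phi(t)=t^p$, $1<p\le 2$. For $2\le k\le5$, and for all sufficiently large $k$, it is the whole cube $[0,1]^n$ for every $n$ if and only if $p\ge 1+1/\lfloor k/2\rfloor$. For every fixed $k\ge2$ and $1<p\le2$, the largest guaranteed total weight has order $n^{\min\{1,\lfloor k/2\rfloor(p-1)\}}$. These results also enlarge the known inner bound for hypergraph independence structures when $\Phi$ is a power function. Finally, for every $k\ge2$ and every $\Phi$ on $[0,\infty)$ in the subadditivity class, we show that the largest guaranteed total weight tends to $\liminf_{t\to\infty}\Phi'(t^k)/\Phi'(t)$ as $n\to\infty$.
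\end{abstract}

\section{Introduction}

For random variables $X^n=(X_1,\dots,X_n)$ on finite alphabets, the \emph{$\Phi$-ribbon} of Beigi and Gohari \cite{BG}, in its mutual information form, is
\[
\fR_\Phi(X_1;\dots;X_n)\defeq\Big\{\lambda\in[0,1]^n:\ \sum_{i=1}^n\lambda_iI_\Phi(U;X_i)\le I_\Phi(U;X^n)\quad\forall U\Big\}.
\]
Here $\Phi$ belongs to the subadditivity class $\mathscr F$ recalled below, and $\Phi(t)=t\log t$ gives the hypercontractivity ribbon. Identical nonconstant variables have the smallest ribbon, the simplex $\sum_i\lambda_i\le1$. Mutually independent variables have the largest, the cube $[0,1]^n$.

Wang and Gohari \cite[Theorems 1--3]{WG} studied the cases in between. For $k$-wise independent variables and $\Phi\in\mathscr F$, they proved
\begin{equation}\label{eq:WG}
\Big\{\lambda\in[0,1]^n:\ \sum_{i=1}^n\lambda_i\le k\Big\}\subseteq\fR_\Phi(X_1;\dots;X_n),
\end{equation}
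and showed that no other point is guaranteed when $\Phi(t)=t\log t$. They also gave a convex hull bound for independence structures described by a hypergraph. In \cite[Section VI]{WG2}, which also treats matrix ribbons, they proved that this bound too is optimal for $t\log t$. For $\Phi(t)=t^2$, in contrast, Bessel's inequality shows that pairwise independence already gives the whole cube. This suggests the question we address: \emph{for a given $\Phi$, how far is \eqref{eq:WG} from the truth, and can an amount of independence that does not grow with $n$ force the whole cube?}

Our main result answers this for $\Phi(t)=t^p$, $1<p\le2$. Suppose that $2\le k\le5$ or that $k$ exceeds an absolute constant. We prove that
\begin{equation}\label{eq:full}
\sum_{i=1}^nI_\Phi(U;X_i)\le I_\Phi(U;X^n)
\end{equation}
holds for all $n$, all $k$-wise independent $X^n$ and all $U$ if and only if
\[
p\ge1+\frac1{\lfloor k/2\rfloor}.
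\]
For example, four-wise independence implies \eqref{eq:full} for $\Phi(t)=t^{3/2}$, so the total weight $4$ in \eqref{eq:WG} becomes $n$. For every $p\in(1,2]$, the least $k$ that implies \eqref{eq:full} for all $n$ is $2/(p-1)+O(1)$. As a consequence, we obtain a larger inner bound for hypergraph structures.

Next, for every fixed $k\ge2$ and $p\in(1,2]$, we show that the largest guaranteed total weight has order $n^{\min\{1,\lfloor k/2\rfloor(p-1)\}}$. For the finitely many $k$ left out of the main result, this gives \eqref{eq:full} in the same range of $p$, but only up to a factor independent of $n$. We do not determine whether that factor is $1$.

Finally, we consider an arbitrary $\Phi\in\mathscr F$ with domain $[0,\infty)$. The largest guaranteed total weight tends to $\liminf_{t\to\infty}\Phi'(t^k)/\Phi'(t)$ as $n\to\infty$. This identifies all such $\Phi$ for which \eqref{eq:WG} is optimal for every $n$. All our results concern scalar ribbons.

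We use several ideas from the literature on limited independence. Our counterexamples are the sample spaces of Alon, Babai and Itai \cite{ABI} and the random polynomials used in \cite{WG}. Orthogonality of low-degree polynomials is the basis of the joint entropy bounds of Gavinsky and Pudl\'ak \cite{GP}, which extend an argument of Lancaster. We also use the moment method for tail bounds \cite{SSS,BR} and a product estimate of Gopalan, Kane and Meka \cite{GKM}.

\section{Preliminaries}

All random variables take finitely many values, and functions of them are considered on their support. Logarithms are natural, $t_+=\max\{t,0\}$, and $\|Z\|_q=(\E|Z|^q)^{1/q}$. A family is \emph{$k$-wise independent} if each subfamily of at most $k$ members is mutually independent.

\subsection{$\Phi$-ribbon}

\begin{definition}
Let $\mathscr F$ consist of the continuous functions $\Phi:[0,\infty)\to\R$ that are smooth on $(0,\infty)$, with $\Phi''>0$ and $1/\Phi''$ concave. This is the class of \cite{BG,WG}, with the domain fixed to be $[0,\infty)$.
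\end{definition}

The $\Phi$-entropy is $H_\Phi(f)\defeq\E\Phi(f)-\Phi(\E f)$, and $I_\Phi(U;X)\defeq\sum_uP_U(u)H_\Phi(P_{X|U=u}/P_X)$, where the entropies are computed under $P_X$. We call $f=f(X^n)$ a \emph{density} if $f\ge0$ and $\E f=1$, and we always write
\[
g_i\defeq\E[f|X_i].
\]
By \cite[Theorem 14]{BG}, a point $\lambda\in[0,1]^n$ lies in $\fR_\Phi(X_1;\dots;X_n)$ if and only if
\begin{equation}\label{eq:ribbon}
\sum_{i}\lambda_iH_\Phi(g_i)\le H_\Phi(f)\qquad\text{for every density }f.
\end{equation}

\begin{definition}
For $n\ge k\ge2$, let $\Lambda_\Phi(n,k)$ be the largest value of $\sum_i\lambda_i$ among the points that lie in the $\Phi$-ribbon of every $k$-wise independent $X^n$.
\end{definition}

The set of these points is closed, convex and invariant under permutations. The maximum is therefore attained at a point with equal coordinates, and
\begin{equation}\label{eq:Lambda}
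\Lambda_\Phi(n,k)=\inf\frac{H_\Phi(f)}{\frac1n\sum_iH_\Phi(g_i)}.
\end{equation}
The infimum runs over $k$-wise independent $X^n$ and densities $f$ for which the denominator is positive. For $\Phi(t)=t^p$ we write $H_p$, $\fR_p$ and $\Lambda_p$.

\begin{lemma}\label{lem:mono}
If $1<p<r\le2$, then $\fR_p(X_1;\dots;X_n)\subseteq\fR_r(X_1;\dots;X_n)$.
\end{lemma}
\begin{proof}
Let $\lambda\in\fR_p$. By homogeneity, \eqref{eq:ribbon} holds for all nonnegative functions, and in particular for $f+s$ with $s>0$. Hence it holds for $\Phi_s(t)=(t+s)^p-s^p-ps^{p-1}t$. For $r<2$, the integral $\int_0^\infty\Phi_s(t)s^{r-p-1}ds$ converges, and by scaling it is a positive multiple of $t^r$. The case $r=2$ follows by continuity.
\end{proof}

We will also use the following case of H\"older's inequality. For a density $f$ and $m\ge1$,
\begin{equation}\label{eq:holder}
\|f\|_{2m/(2m-1)}^2\le\E f^{1+1/m}.
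\end{equation}

\subsection{Sums and products under limited independence}

\begin{lemma}\label{lem:moment}
Let $q\ge2$ be even and let $z_1,\dots,z_n$ be real and $q$-wise independent. For every $c\in\R$,
\begin{equation}\label{eq:mom1}
\E\Big(c+\sum_iz_i\Big)^q\le\Big(\frac qe\Big)^q\sum_{\sigma=\pm1}\exp\Big(\sigma c+\sum_i\E[e^{\sigma z_i}-1]\Big).
\end{equation}
If $\theta>0$ and $\sum_i\E[z_i^2e^{\theta|z_i|}]\le v$, then
\begin{equation}\label{eq:mom2}
\Big\|\sum_i(z_i-\E z_i)\Big\|_q\le2^{1/q}\frac q{e\theta}\exp\Big(\frac{\theta^2v}{2q}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The $q$-th moment is unchanged if the $z_i$ are replaced by mutually independent copies. Then \eqref{eq:mom1} follows from $x^q\le(q/e)^q(e^x+e^{-x})$ and $\E e^z\le\exp(\E[e^z-1])$. For \eqref{eq:mom2}, apply \eqref{eq:mom1} to $\theta z_i$ with $c=-\theta\sum_i\E z_i$, and use $e^x-1-x\le x^2e^{|x|}/2$.
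\end{proof}

For $d\ge0$, define
\[
F(d)\defeq\min_{0\le\rho<1}\frac{e^{(1-\rho)d}}{1-\rho^2}.
\]

\begin{lemma}\label{lem:tail}
The function $F$ is continuous and nondecreasing, $F(0)=1$, and $F(d)>1+d$ for $d>0$. If $\ell\ge1$ is an integer and $w_1,\dots,w_n$ are $2\ell$-wise independent with $\E e^{w_i}\le1$, then
\[
\PP\Big(\sum_iw_i\ge\ell d\Big)\le2F(d)^{-\ell}\qquad(d\ge0).
\]
\end{lemma}
The proof is in Appendix \ref{app:tail}. The next lemma is \cite[Lemma 4.1]{GKM} with an explicit exponent. We include a proof in Appendix \ref{app:product}.

\begin{lemma}\label{lem:product}
Let $q\ge2$ be even and let $Y_1,\dots,Y_n$ be $q$-wise independent complex random variables with $|Y_i|\le1$. Put $V=\sum_i\E|Y_i-\E Y_i|^2$. Then, for an absolute constant $C$,
\[
\Big|\E\prod_iY_i-\prod_i\E Y_i\Big|\le C^q(V/q)^{q/32}.
\]
\end{lemma}

\section{Ribbons of power functions under partial independence}

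\subsection{$k$-wise independence}

\begin{theorem}\label{thm:main}
There is an absolute integer $m_0$ with the following property. Let $k\ge2$, $m=\lfloor k/2\rfloor$ and $1<p\le2$.
\begin{enumerate}[\rm(i)]
\item Suppose $p\ge1+1/m$, and either $m\le2$ or $m\ge m_0$. Then, for every $n$ and all $k$-wise independent $X_1,\dots,X_n$,
\[
\fR_p(X_1;\dots;X_n)=[0,1]^n.
\]
\item Suppose $p<1+1/m$. Then, for every sufficiently large $n$, there are $k$-wise independent uniform bits $X_1,\dots,X_n$ with $(1,\dots,1)\notin\fR_p(X_1;\dots;X_n)$.
\end{enumerate}
\end{theorem}

We prove (i) by examining a density that violates the inequality by the largest amount. Its first-order condition has the following form.

\begin{lemma}\label{lem:extremal}
Let $m\ge1$ and $p=1+1/m$, and suppose $(1,\dots,1)\notin\fR_p(X_1;\dots;X_n)$. Then there is a density $f$ such that, with
\[
u_i=g_i^{1/m},\qquad y_i=u_i-1,\qquad S=\sum_iy_i,\qquad b_i=H_p(g_i),\qquad B=\sum_ib_i,
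\]
the number $\gamma=B-H_p(f)$ satisfies $0<\gamma\le B$ and
\begin{equation}\label{eq:fixed}
f=(1-\gamma+S)_+^m .
\end{equation}
Moreover, $\E[fS]=B$.
\end{lemma}
\begin{proof}
Let $f$ maximize $\sum_iH_p(g_i)-H_p(f)$ over the compact set of densities. The maximum $\gamma$ is positive by assumption, and it is at most $B$. Up to a constant, the objective is $\sum_i\E g_i^p-\E f^p$. This function is continuously differentiable up to the boundary, and its derivative with respect to $f(x^n)$ is
\[
p\,\PP(X^n=x^n)\Big(\sum_iu_i(x_i)-f(x^n)^{1/m}\Big).
\]
Hence there is a constant $c$ such that $f^{1/m}\ge c+S$, with equality wherever $f>0$. That is, $f=(c+S)_+^m$. Since $\E[fy_i]=\E[g_i(u_i-1)]=b_i$, we have $\E[fS]=B$. Thus $\E f^p=\E[f(c+S)]=c+B$, which gives $c=1-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemma \ref{lem:mono}, we may assume $p=1+1/m$. It suffices to show that $(1,\dots,1)$ is in the ribbon. For $m=1$ this is Bessel's inequality. The case $m\ge m_0$ is proved in Appendix \ref{app:large}.

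Let $m=2$, suppose the claim fails, and take $f$ from Lemma \ref{lem:extremal}. Put
\[
T=1-\gamma+S,\quad a_i=1-\E u_i,\quad A=\sum_ia_i,\quad D=\sum_{i<j}a_ia_j,\quad \xi_i=u_i-\E u_i .
\]
Since $\E u_i^2=1$, we have
\[
a_i\ge0,\qquad \sigma_i^2\defeq\E\xi_i^2=2a_i-a_i^2,\qquad b_i-a_i=\E[u_i(u_i-1)^2]\ge0 .
\]
Let $r=f-1-\sum_i(g_i-1)$ and $W=\sum_{i<j}\xi_i\xi_j$. Both are orthogonal to every function of a single $X_i$, by pairwise and three-wise independence respectively. Four-wise independence gives $\E W^2=\sum_{i<j}\sigma_i^2\sigma_j^2\le4D$.

From $T=1-\gamma-A+\sum_i\xi_i$ and $g_i-1=2(1-a_i)\xi_i+\xi_i^2-\sigma_i^2$, we obtain
\[
T^2-f=(\gamma^2-2\gamma+2\gamma A+2D)-2\sum_i(\gamma+A-a_i)\xi_i+2W-r .
\]
By \eqref{eq:fixed}, $f=T_+^2$, so $f(T^2-f)=0$ pointwise. Also, $\E[f\xi_i]=a_i+b_i$ and
\[
\E[f(2W-r)]=\E[r(2W-r)]\le\E W^2 .
\]
Multiplying the identity for $T^2-f$ by $f$ and taking expectations therefore gives
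\begin{align*}
0&\le\gamma^2-2\gamma+2\gamma A+2D-2\sum_i(\gamma+A-a_i)(a_i+b_i)+4D\\
&\le\gamma(\gamma-2-2B)-2D,
\end{align*}
where the second line uses $b_i\ge a_i$ and $\sum_i(A-a_i)a_i=2D$. The last expression is negative because $0<\gamma\le B$. This is a contradiction.

(ii) By \cite{ABI}, if $n+1$ is a power of two, there are $n$ uniform bits that are $(2m+1)$-wise independent on a sample space of size at most $2(n+1)^m$. For general $n$, discarding some bits gives a sample space of size at most $2(2n)^m$. Let $f$ be the normalized indicator of a most likely value of $X^n$. Then $H_p(g_i)=2^{p-1}-1$ for each $i$, and
\begin{equation}\label{eq:upper}
\frac{H_p(f)}{\frac1n\sum_iH_p(g_i)}\le\frac{(2(2n)^m)^{p-1}}{2^{p-1}-1}.
\end{equation}
If $m(p-1)<1$, this is smaller than $n$ for all large $n$.
\end{proof}

\begin{remark}
Let $k(p)$ be the least $k$ for which $k$-wise independence forces $\fR_p=[0,1]^n$ for every $n$. Theorem \ref{thm:main} gives
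\[
2\Big\lceil\frac1{p-1}\Big\rceil\le k(p)\le2\max\Big\{m_0,\Big\lceil\frac1{p-1}\Big\rceil\Big\}.
\]
The lower bound is exact for $3/2\le p\le2$ and for $1<p\le1+1/m_0$. We have not computed $m_0$, and the value produced by our proof is very large.
\end{remark}

The next theorem holds for every $k\ge2$ and also describes the range below the threshold.

\begin{theorem}\label{thm:order}
Let $k\ge2$, $m=\lfloor k/2\rfloor$ and $1<p\le2$. There are $c,C>0$, depending only on $k$ and $p$, such that for all $n\ge k$,
\[
c\,n^{\min\{1,m(p-1)\}}\le\Lambda_p(n,k)\le C\,n^{\min\{1,m(p-1)\}}.
\]
In particular, if $p\ge1+1/m$, then $[0,c]^n\subseteq\fR_p(X_1;\dots;X_n)$ for every $k$-wise independent $X^n$.
\end{theorem}
The proof is in Appendix \ref{app:order}.

\subsection{Hypergraph independence structures}

Let $([n],E)$ be a hypergraph such that $(X_i)_{i\in J}$ are mutually independent for each $J\in E$. Write $\boldsymbol e_J$ for the incidence vector of $J$. The inner bound of \cite[Theorem 3]{WG} is the convex hull of the $\boldsymbol e_J$ for which $J\in E$ or $|J|\le1$.

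Let $E_k$ be the family of sets $J\subseteq[n]$ such that every $I\subseteq J$ with $2\le|I|\le k$ lies in some hyperedge. This family contains all the sets used in that bound. It can also contain sets much larger than any hyperedge.

\begin{corollary}
If $k$ and $p$ satisfy the assumptions of Theorem \ref{thm:main}(i), then
\[
\Conv\{\boldsymbol e_J:J\in E_k\}\subseteq\fR_p(X_1;\dots;X_n).
\]
\end{corollary}
\begin{proof}
For $J\in E_k$, the variables $X_J=(X_i)_{i\in J}$ are $k$-wise independent. By Theorem \ref{thm:main} and Jensen's inequality, $\sum_{i\in J}H_p(g_i)\le H_p(\E[f|X_J])\le H_p(f)$. The ribbon is convex.
\end{proof}

\section{Total weight for general $\Phi$}

\begin{theorem}\label{thm:general}
Let $\Phi\in\mathscr F$ and $k\ge2$. Then $\Lambda_\Phi(n,k)$ is nondecreasing in $n$, and
\[
\lim_{n\to\infty}\Lambda_\Phi(n,k)=\kappa_\Phi(k)\defeq\liminf_{t\to\infty}\frac{\Phi'(t^k)}{\Phi'(t)}\in[k,\infty].
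\]
Consequently, the left side of \eqref{eq:WG} is the exact region guaranteed by $k$-wise independence for every $n\ge k$ if and only if $\kappa_\Phi(k)=k$.
\end{theorem}
The proof is in Appendix \ref{app:general}.

\begin{example}
For $\Phi(t)=t\log t$ we have $\kappa_\Phi(k)=k$, in agreement with \cite{WG}. For $a\ge1$, a function with $\Phi''(t)=(\log(t+e^a))^{a-1}/(t+e^a)$ belongs to $\mathscr F$, since $x/(\log x)^{a-1}$ is concave for $x\ge e^a$. Here $\Phi'(t)\sim(\log t)^a/a$, so the limiting total weight is $k^a$.
\end{example}

\begin{thebibliography}{9}
\bibitem{WG} C.~Wang and A.~Gohari, ``Ribbons from independence structure: Hypercontractivity, $\Phi$-mutual information, and matrix $\Phi$-entropy,'' arXiv:2601.18516, 2026.
\bibitem{WG2} C.~Wang and A.~Gohari, ``Matrix $\Phi$-entropic measures of dependence,'' arXiv:2610.29576, 2026.
\bibitem{BG} S.~Beigi and A.~Gohari, ``$\Phi$-entropic measures of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1611.01335.
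\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol.~7, pp.~567--583, 1986.
\bibitem{GP} D.~Gavinsky and P.~Pudl\'ak, ``On the joint entropy of $d$-wise-independent variables,'' arXiv:1503.08154, 2015.
\bibitem{SSS} J.~P.~Schmidt, A.~Siegel and A.~Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol.~8, 1995.
\bibitem{BR} M.~Bellare and J.~Rompel, ``Randomness-efficient oblivious sampling,'' in \emph{Proc. FOCS}, 1994.
\bibitem{GKM} P.~Gopalan, D.~M.~Kane and R.~Meka, ``Pseudorandomness via the discrete Fourier transform,'' in \emph{Proc. FOCS}, 2015; arXiv:1506.04350.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

The tangent to $e^x$ at $\log(1+\rho)$ gives
\[
e^{(1-\rho)d}\ge(1+\rho)\big(1+(1-\rho)d-\log(1+\rho)\big)\ge(1-\rho^2)(1+d).
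\]
The second inequality is strict if $\rho>0$, and the first is strict if $\rho=0<d$. The minimum defining $F$ is attained, so $1+d<F(d)\le e^d$ for $d>0$. Clearly $F(0)=1$. Since $\log F$ is concave and nondecreasing, the assertions about $F$ follow.

For $N>1$, let
\[
G(z)=\sinh z+N(\cosh z-1),\qquad J(r)=\max_{z\in\R}\,(rz-G(z)),\qquad\kappa=J(0)=N-\sqrt{N^2-1}.
\]
We claim that
\begin{equation}\label{eq:J}
J(r)\ge\kappa\,(r\log r-r+1)\qquad(r\ge0).
\end{equation}
Indeed, $G'$ is an increasing bijection of $\R$ and $(G'')^2-(G')^2=N^2-1$. Hence $J''(r)=(r^2+N^2-1)^{-1/2}$. The difference $\Theta$ of the two sides of \eqref{eq:J} satisfies $\Theta(0)=\Theta(1)=\Theta'(1)=0$. Moreover, $r\Theta''(r)$ is increasing, is negative near $0$, and equals $1/N-\kappa>0$ at $r=1$. So $\Theta$ is concave on $[0,r_0]$ and convex on $[r_0,\infty)$ for some $r_0<1$. Convexity gives $\Theta\ge0$ on the second interval, and concavity then gives it on the first.

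Let $\mathcal A=\{\sum_iw_i\ge\ell d\}$, assume $\PP(\mathcal A)>0$, and put $r_i=\PP(\mathcal A|w_i)/\PP(\mathcal A)$. From $rw\le r\log r-r+e^w$ we get
\[
\sum_i\E[r_i\log r_i-r_i+1]\ge\sum_i\E[r_iw_i]\ge\ell d.
\]
Set $q=2\ell$ and $z_i=(G')^{-1}(r_i)$, and define
\[
H=\sum_i\E[\cosh z_i-1],\qquad L=\sum_i\E[r_iz_i-\sinh z_i],\qquad c=qN-L .
\]
These are continuous functions of $N$. By \eqref{eq:J}, $L-NH=\sum_i\E J(r_i)\ge\kappa\ell d$, and in particular $L\ge0$. As $N\to\infty$ we have $z_i\to0$, so $c>0$ for large $N$.

Take any $N$ with $c\ge0$. The variable $Z=c+\sum_i(z_i-\E\sinh z_i)$ has $\E[Z|\mathcal A]=qN$. Jensen's inequality and \eqref{eq:mom1} yield
\[
\PP(\mathcal A)(qN)^q\le\E Z^q\le2(q/e)^qe^{c+H}.
\]
Since $q-c-H=(L-NH)/N-c(1-1/N)$, it follows that
\[
\frac2{\PP(\mathcal A)}\ge\big(N^2e^{\kappa d/N}\big)^\ell e^{-c(1-1/N)}\ge F(d)^\ell e^{-c(1-1/N)}.
\]
The last step takes $\rho=\sqrt{1-N^{-2}}$ in the definition of $F$. Now let $N$ tend to $N_0=\inf\{N>1:c\ge0\}$ within this set. If $N_0>1$, then $c\to0$ by continuity. If $N_0=1$, then $c$ stays bounded because $0\le c\le qN$. In both cases $c(1-1/N)\to0$. \qed

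\section{Proof of Lemma \ref{lem:product}}\label{app:product}

As in \cite{GKM}, we treat the factors that are far from their means separately. Here $C$ denotes absolute constants. Assume $V>0$ and put $R=(q/V)^{1/8}$. The desired bound is $C^qR^{-q/4}$, so we may assume $R\ge2$.

Write $Y_i=\mu_i+\Delta_i$ with $\mu_i=\E Y_i$. Call $i$ \emph{small} if $|\Delta_i|\le R^{-2}$, and let $N$ count the other indices. Then $\E N\le VR^4=qR^{-4}$. With $L=\lceil q/4\rceil$, a union bound gives
\[
\PP(N\ge L)\le(qR^{-4})^L/L!\le e^qR^{-q}.
\]
Let $Z_1=\sum_{i\text{ small}}\overline{\mu_i}\Delta_i$ and $Z_2=\sum_{i\text{ small}}|\Delta_i|^2$. We have $|\E Z_1|\le R^2V$, because $\E\Delta_i=0$, and $\E Z_2\le V$. Apply \eqref{eq:mom2} with $\theta=R^2$ to the real and imaginary parts of $Z_1$, and with $\theta=R^4$ to $Z_2$. This gives $\|Z_1\|_q\le CqR^{-2}$ and $\|Z_2\|_q\le CqR^{-4}$. Hence the event
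\[
\mathcal G=\{N<L,\ |Z_1|\le q/R,\ Z_2\le q/R^2\}
\]
fails with probability at most $C^qR^{-q}$.

Expand $\prod_i(\mu_i+z\Delta_i)=\sum_jc_jz^j$, and put $Q=\sum_{j\le q/2}c_j$. By $q$-wise independence, $\E Q=\prod_i\mu_i$ and $\E|Q|^2\le e^V\le e^q$. For $|z|=R$,
\[
|\mu_i+z\Delta_i|\le\min\big\{3R,\ \exp\big(\operatorname{Re}(z\overline{\mu_i}\Delta_i)+R^2|\Delta_i|^2/2\big)\big\}.
\]
On $\mathcal G$, the product is therefore at most $(3R)^{q/4}e^{3q/2}$ in modulus on this circle. Cauchy's estimates give $|\prod_iY_i-Q|\le\sum_{j>q/2}|c_j|\le C^qR^{-q/4}$ on $\mathcal G$. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes at most $(C^qR^{-q})^{1/2}(1+e^{q/2})$ to $\E|\prod_iY_i-Q|$. \qed

\section{Proof of Theorem \ref{thm:main}(i) for large $m$}\label{app:large}

Let $p=1+1/m$ with $m\ge206$, and let $X^n$ be $2m$-wise independent. Suppose $(1,\dots,1)\notin\fR_p$, and use the notation of Lemma \ref{lem:extremal}. Put $M_0=e^{16}$. Let $\eps\in(0,1/M_0]$ be an absolute constant, to be chosen at the end. The constants $c,C,C_1,C_2$ below are positive and absolute, and do not depend on $\eps$. The values of $c$ and $C$ may change from line to line.

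Let $M\ge1$ be the largest value taken by any $u_i$, say $M=u_{i_0}(x)$. Write $\PP'$ and $\E'$ for conditioning on $X_{i_0}=x$. Under $\PP'$, the remaining variables keep their marginals and are $(2m-1)$-wise independent. Define
\[
h_i=\E(\sqrt{g_i}-1)^2=2-2\E\sqrt{g_i},\qquad\alpha=\frac1{mM}\sum_{j\ne i_0}h_j,\qquad Y=\frac1M\sum_{j\ne i_0}y_j .
\]
By \eqref{eq:fixed}, $M^m=\E'f=\E'(M-\gamma+MY)_+^m$. Since $\gamma>0$,
\begin{equation}\label{eq:top}
\E'(1+Y)_+^m>1 .
\end{equation}
Also, $1+B=\E[f(1+S)]\le\|f\|_p\|(1+S)_+\|_{m+1}$ and $\E f^p<1+B$. Hence
\begin{equation}\label{eq:dual}
\E(1+S)_+^{m+1}>1+B .
\end{equation}
We first use \eqref{eq:top} to show that $\alpha$ is small and $M$ is bounded. We then contradict \eqref{eq:dual} by comparison with mutually independent variables.

\paragraph{Step 1: a moment bound.}
Let $z_i=my_i$ where $y_i\ge0$, and $z_i=g_i-1$ elsewhere. Bernoulli's inequality gives $my_i\le z_i\le g_i-1$. Thus $\E z_i\le0$ and $my_i\le z_i-\E z_i$. With $Z=\sum_i(z_i-\E z_i)$, we get
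\[
v\defeq\sum_i\E[z_i(g_i-1)]=\E[fZ]\ge m\E[fS]=mB .
\]
For $0<\theta\le1/(8M)$,
\begin{equation}\label{eq:zexp}
z_i^2e^{\theta|z_i|}\le e^{1/8}z_i(g_i-1).
\end{equation}
Where $y_i\le0$, this holds because $z_i=g_i-1\in[-1,0]$. Where $y_i>0$, use $\log(1+s)\ge s/M$ on $[0,M-1]$ and Jensen's inequality:
\[
\frac{g_i-1}{z_i}=\frac1{y_i}\int_0^{y_i}(1+s)^{m-1}ds\ge e^{(m-1)y_i/(2M)}\ge e^{\theta z_i}.
\]

Suppose $v>128mM^2$. Then $\theta=\sqrt{2m/v}$ is allowed in \eqref{eq:zexp}, and \eqref{eq:mom2} gives
\[
\|Z\|_{2m}^2\le2^{1+1/m}\exp(e^{1/8}-2)\,mv\le0.9\,mv .
\]
By H\"older's inequality and \eqref{eq:holder}, $v^2\le(1+B)\|Z\|_{2m}^2\le0.9\,(m+v)v$. So $v\le9m$, a contradiction.

Therefore $v\le128mM^2$. Applying \eqref{eq:mom2} with $\theta=1/(8M)$, we obtain
\begin{equation}\label{eq:posmom}
\Big\|\Big(\sum_{i\in I}y_i\Big)_+\Big\|_q\le C_1M\qquad\big(I\subseteq[n],\ q\in\{2m-2,2m\}\big),
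\end{equation}
with $C_1\ge1$. This holds under any law that keeps the marginals of $(X_i)_{i\in I}$ and makes them $q$-wise independent.

\paragraph{Step 2: $\alpha<\eps$ if $m$ is large in terms of $\eps$.}
For $a>1$ and $t=(a-1)/M$,
\[
e^{ty}-1\le\frac ta\big((1+y)^a-1\big)\qquad(-1\le y\le M-1).
\]
Indeed, equality holds at $0$, and $(1+y)^{a-1}-e^{ty}$ has the sign of $y$. Taking $a=m$ and $a=m/2$ gives
\[
\E\exp\Big(\frac{m-1}My_j\Big)\le1,\qquad\E\exp\Big(\frac{m/2-1}M\Big(y_j+\frac{h_j}m\Big)\Big)\le1 .
\]
Suppose $\alpha\ge\eps$. Apply Lemma \ref{lem:tail} under $\PP'$, with $\ell=m-1$, to each of these two families. Since $m/2-1\ge(m-1)/3$, we get
\[
\PP'(Y\ge s)\le2F(d(s))^{-(m-1)},\qquad d(s)\defeq\max\{0,\ s,\ (s+\eps)/3\}.
\]
The continuous function $(1+s)/F(d(s))$ is strictly less than $1$ on $[-1,\infty)$. For $s<0$ this holds because $F\ge1$. For $s\ge0$ it holds because $d(s)>0$ and $d(s)\ge s$. Put $s_0=4C_1^2$, and let $\beta<1$ be the maximum of this function on $[-1,s_0]$. It depends only on $\eps$.

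For $s\ge s_0$, \eqref{eq:posmom} gives $\PP'(Y\ge s)\le(C_1/s)^{2m-2}$. Hence
\begin{align*}
\E'(1+Y)_+^m&=m\int_{-1}^\infty(1+s)^{m-1}\PP'(Y\ge s)\,ds\\
&\le2m(1+s_0)\beta^{m-1}+m\int_{s_0}^\infty\Big(\frac{s_0}{2s}\Big)^{m-1}ds .
\end{align*}
The right side tends to $0$ as $m\to\infty$. This contradicts \eqref{eq:top} once $m\ge m_0(\eps)$, which we assume from now on.

\paragraph{Step 3: $M<M_0$.}
Suppose $M\ge M_0$. Let $\bar y_j=y_j$ where $y_j\ge0$, and $\bar y_j=\frac2m(\sqrt{g_j}-1)$ elsewhere. Then $y_j\le\bar y_j\le\frac2m(\sqrt{g_j}-1)$, so $\E\bar y_j\le-h_j/m$. We also have
\begin{equation}\label{eq:bary}
\bar y_j^2e^{4m|\bar y_j|/M}\le\frac8{m^2}(\sqrt{g_j}-1)^2 .
\end{equation}
Where $y_j\le0$, this follows from $|\bar y_j|\le2/m$. Where $y_j>0$, concavity gives $\log(1+s)\ge s(\log M)/M\ge16s/M$ on $[0,M-1]$, and so
\[
\frac{2(\sqrt{g_j}-1)}{my_j}=\frac1{y_j}\int_0^{y_j}(1+s)^{m/2-1}ds\ge e^{2my_j/M}.
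\]

Put $q=2m-2$ and
\[
W=\frac1{M(1-\alpha)}\sum_{j\ne i_0}(\bar y_j-\E\bar y_j),\qquad\text{so that}\qquad1+Y\le(1-\alpha)(1+W).
\]
Let $W^*$ be the corresponding sum of mutually independent copies. Since $\alpha\le1/2$, the number $t=q/(M(1-\alpha))$ is at most $4m/M$. By \eqref{eq:bary},
\[
\E e^{\pm qW^*}\le\exp\Big(\frac{t^2}2\sum_{j\ne i_0}\E\big[\bar y_j^2e^{t|\bar y_j|}\big]\Big)\le e^{64m\alpha/M}.
\]
The binomial expansion gives $(1+w)^q\le qw+e^{q|w|}-q|w|\le qw+e^{qw}+e^{-qw}-1$. Thus
\[
\E'(1+W)^q=\E(1+W^*)^q\le2e^{64m\alpha/M}-1\le e^{128m\alpha/M}.
\]
As $q\ge m$, we conclude that $(\E'(1+Y)_+^m)^{1/m}\le(1-\alpha)e^{128\alpha/M}\le1$. This contradicts \eqref{eq:top}.

\paragraph{Step 4: a gap under mutual independence.}
Relabel the variables so that $h_1$ is the largest of the $h_i$. By Steps 2 and 3,
\[
\delta\defeq\frac1m\sum_{j\ge2}h_j\le\alpha M\le\eps M_0\le1 .
\]
Let $y_1^*,\dots,y_n^*$ be mutually independent copies of $y_1,\dots,y_n$, and put $S_j^*=\sum_{i\le j}y_i^*$ and $\varphi(t)=t_+^{m+1}$. We show that
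\begin{equation}\label{eq:gap}
\E\varphi(1+S_n^*)\le1+B-C^{-m}\delta^2 .
\end{equation}

For $t\in\R$ and $u\ge0$, let
\begin{align*}
\Delta(t,u)&\defeq\varphi(t)+\varphi(u)-1-\varphi(t+u-1)+p(t_+^m-1)(u^m-1)\\
&=m(m+1)\int_1^t\!\int_1^u\big[(sw)_+^{m-1}-(s+w-1)_+^{m-1}\big]\,dw\,ds .
\end{align*}
The two expressions agree because they have the same mixed derivative and vanish when $t=1$ or $u=1$. Since $sw-(s+w-1)=(s-1)(w-1)$, every part of the oriented integral contributes a nonnegative amount. For $s,w\in[3/4,5/4]$, the integrand has modulus at least $2^{2-m}|s-1||w-1|$. Hence
\[
\Delta(t,u)\ge2^{-m}\tau(t-1)\tau(u-1),\qquad\tau(s)\defeq\min\{s^2,1/16\}.
\]
Substitute $t=1+S_{j-1}^*$ and $u=1+y_j^*$, take expectations using $\E u_j^m=1$, and sum over $j$. The sum telescopes to
\begin{equation}\label{eq:tele}
1+B-\E\varphi(1+S_n^*)\ge2^{-m}\sum_j\E\tau(S_{j-1}^*)\,\E\tau(y_j).
\end{equation}

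Let $\sigma_j^2=\Var(y_j)$. The map $u\mapsto u^{m/2}$ has Lipschitz constant at most $C^m$ on $[0,M_0]$, so $h_j\le2\Var(\sqrt{g_j})\le C^m\sigma_j^2$. Since $|y_j|\le M_0$, it follows that $\E\tau(y_j)\ge c\sigma_j^2\ge C^{-m}h_j$. Next, if $y_j'$ is an independent copy of $y_j$, then $|y_j-y_j'|\le M_0$ and
\[
|\E e^{\ii y_j/M_0}|^2=\E\cos\frac{y_j-y_j'}{M_0}\le1-c\sigma_j^2 .
\]
Using $1-\cos(s/M_0)\le32\tau(s)$ and $\sum_ih_i\le m+2$, we obtain
\[
\E\tau(S_{j-1}^*)\ge c\min\Big\{1,\sum_{i<j}\sigma_i^2\Big\}\ge C^{-m}\sum_{i<j}h_i .
\]
Finally, $2\sum_{i<j}h_ih_j=\sum_ih_i\sum_{j\ne i}h_j\ge(m\delta)^2$. Now \eqref{eq:gap} follows from \eqref{eq:tele}.

\paragraph{Step 5: comparison of the two laws.}
We show that
\begin{equation}\label{eq:error}
|\E\varphi(1+S)-\E\varphi(1+S_n^*)|\le C^m\delta^{(m-3)/50}.
\end{equation}
If $\delta=0$, then $y_j=0$ for $j\ge2$, and the two sums have the same law. Otherwise put $K=\delta^{-1/50}\ge1$.

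Let $\chi$ be the convolution of $\one_{(-\infty,3/2]}$ with $m$ copies of the uniform density on $[-\frac1{2m},\frac1{2m}]$. Then $0\le\chi\le1$, $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $\|\chi^{(j)}\|_\infty\le(2m)^j$ for $j\le m$. Put $\psi(t)=\varphi(t)\chi(t/K)$. We have $0\le\varphi(t)-\psi(t)\le K^{1-m}t_+^{2m}$. By \eqref{eq:posmom} and Step 3, replacing $\varphi$ by $\psi$ changes each expectation in \eqref{eq:error} by at most $C^mK^{1-m}$.

The function $\psi$ is supported on $[0,2K]$, and Leibniz's rule gives $|\psi^{(m)}|\le2K(5m+1)^m$. Its Fourier transform therefore satisfies
\[
|\widehat\psi(\omega)|\le\min\big\{(2K)^{m+2},\ 4K^2(6m/|\omega|)^m\big\}.
\]
We have $\sqrt{g_j}-1\ge my_j/2$ where $y_j\ge0$, and $1-\sqrt{g_j}\ge1-e^{-m|y_j|/2}$ elsewhere. Thus $\min\{1,m^2y_j^2\}\le9(\sqrt{g_j}-1)^2$. For $|\omega|\le Km$, this gives
\[
\sum_{j\ge2}\E|e^{\ii\omega y_j}-\E e^{\ii\omega y_j}|^2\le\sum_{j\ge2}\E\min\{4,\omega^2y_j^2\}\le36K^2m\delta=36mK^{-48}.
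\]
Condition on $X_1$ and apply Lemma \ref{lem:product} with $q=2m-2$ to the factors with $j\ge2$. We get
\[
|\E e^{\ii\omega S}-\E e^{\ii\omega S_n^*}|\le C^mK^{-3(m-1)}\qquad(|\omega|\le Km).
\]
For other $\omega$ the difference is at most $2$. By Fourier inversion,
\[
|\E\psi(1+S)-\E\psi(1+S_n^*)|\le C^m\big(K^{m+3}K^{-3(m-1)}+K^{3-m}\big)\le2C^mK^{3-m}.
\]
This proves \eqref{eq:error}.

\paragraph{Conclusion.}
Let $C_2\ge1$ be a constant that is valid in both \eqref{eq:gap} and \eqref{eq:error}, and choose $\eps=C_2^{-200}/M_0$. Then $\delta\le C_2^{-200}$. Since $m\ge206$, we have $(m-3)/50\ge2+m/100$, and hence $C_2^m\delta^{(m-3)/50}\le C_2^{-m}\delta^2$. So $\E\varphi(1+S)\le1+B$, contrary to \eqref{eq:dual}. The theorem holds with $m_0=\max\{206,m_0(\eps)\}$. \qed

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

The upper bound follows from \eqref{eq:Lambda}, \eqref{eq:upper} and $\Lambda_p(n,k)\le n$. In the proof of the lower bound, $\lesssim$ and $\asymp$ hide constants that depend only on $k$ and $p$. Put $s=1+1/m$ and $N_r(w)=\min\{w^2,|w|^r\}$. For $r\in\{p,s\}$ and $w\ge-1$, we have $(1+w)^r-1-rw\asymp N_r(w)$. Hence $H_r(g)\asymp\E N_r(g-1)$ for every density $g$.

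We first prove that, for every density $f$,
\begin{equation}\label{eq:endpoint}
B\defeq\sum_i\E N_s(g_i-1)\lesssim H\defeq H_s(f).
\end{equation}
Let $z_i=g_i-1$ where $g_i\le2$, and $z_i=(g_i-1)^{1/m}$ elsewhere. Then $z_i(g_i-1)=N_s(g_i-1)$, and both $\sum_i\E z_i^2$ and $\sum_i\E|z_i|^{m+1}$ are at most $B$. Put
\[
\tau=\max\{1,\sqrt B\},\quad z_i'=z_i\one_{\{z_i\le\tau\}},\quad z_i''=z_i-z_i',\quad Z'=\sum_i(z_i'-\E z_i'),\quad Z''=\sum_iz_i''.
\]
Then $B=\E[(f-1)(Z'+Z'')]$. The summands of $Z'$ are centered, bounded by $2\tau$, and have total variance at most $B$. The summands of $Z''$ are nonnegative, and $\sum_i\E(z_i'')^j\le B\tau^{j-m-1}$ for $1\le j\le m+1$. Expand the powers, group equal indices, and use $2m$-wise independence and $B\le\tau^2$. This gives
\begin{gather*}
\E(Z')^2\le B,\qquad\E(Z')^{2m}\lesssim\sum_{j=1}^mB^j\tau^{2m-2j}\lesssim B\tau^{2m-2},\\
\E(Z'')^2\le2B,\qquad\E(Z'')^{m+1}\lesssim\sum_{j=1}^{m+1}B^j\tau^{(m+1)(1-j)}\lesssim B .
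\end{gather*}
If $B\ge1$, then H\"older's inequality and \eqref{eq:holder} yield
\[
B\le\E[fZ']+\E[fZ'']\lesssim\sqrt{(1+H)B}+(1+H)^{m/(m+1)}B^{1/(m+1)}.
\]
So $B\lesssim1+H$ in all cases, which proves \eqref{eq:endpoint} if $H\ge1$.

If $H<1$, then $\tau\lesssim1$, and $\E[Z^2+|Z|^{m+1}]\lesssim B$ for $Z\in\{Z',Z''\}$. For each $\eta>0$, Young's inequality gives
\[
|wZ|\le C_{\eta,m}N_s(w)+\eta\,(Z^2+|Z|^{m+1}).
\]
Taking $w=f-1$ and $\eta$ small proves \eqref{eq:endpoint}. Together with Lemma \ref{lem:mono}, this settles the case $p\ge s$.

For $p<s$, we use the truncation argument from the Marcinkiewicz interpolation theorem. For $t\ge1$, let $K_t(w)=\min\{N_s(w),t^{s-1}|w|\}$. This function increases with $|w|$ and satisfies $K_t(2w)\le4K_t(w)$, so $K_t(a+b)\lesssim N_s(a)+t^{s-1}|b|$. Put $L=n^m$ and $R=(f-1-Lt)_+$. Write $f=\tilde f+(R-\E R)$, where $\tilde f=\min\{f,1+Lt\}+\E R$ is a density. Applying \eqref{eq:endpoint} to $\tilde f$, and using $N_s(\E R)\le\E R$, we get
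\[
\frac1n\sum_i\E K_t(g_i-1)\lesssim\frac1n\E N_s(\min\{f-1,Lt\})+t^{s-1}\E R\lesssim\frac1n\E K_{Lt}(f-1).
\]
The last step uses $(Lt)^{s-1}=nt^{s-1}$. Direct integration shows that $\int_1^\infty K_t(w)t^{p-s-1}dt\asymp N_p(w)$. Integrating the previous display against $t^{p-s-1}$ therefore gives
\[
\frac1n\sum_iH_p(g_i)\lesssim\frac{L^{s-p}}nH_p(f)=n^{-m(p-1)}H_p(f).
\]
The lower bound now follows from \eqref{eq:Lambda}. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Appending a zero coordinate shows that $\Lambda_\Phi(n,k)$ is nondecreasing in $n$. Since $1/\Phi''$ is positive and concave on $(0,\infty)$, the function $\Phi''(t)$ is nonincreasing and $t\Phi''(t)$ is nondecreasing. Thus $\psi(x)=\Phi'(e^x)$ is convex, increasing and unbounded. Adding an affine function to $\Phi$ changes neither $\Lambda_\Phi$ nor $\kappa=\kappa_\Phi(k)$, so assume $\Phi(1)=\Phi'(1)=0$. Then $\Phi\ge0$ and $\psi(0)=0$, and convexity gives $\kappa\ge k$.

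For fixed $a\ge0$, convexity also gives $\psi(x)-\psi(x-a)\le2a\,\psi(3x/2)/x$ for $x>0$. So, along any sequence $x\to\infty$,
\begin{equation}\label{eq:slow}
\psi(3x/2)=O(\psi(x))\quad\Longrightarrow\quad\psi(x-a)/\psi(x)\to1 .
\end{equation}
Since $k\ge2$, this applies to every sequence along which $\psi(k(x-a))/\psi(x)$ is bounded. It follows that
\begin{equation}\label{eq:const}
\liminf_{t\to\infty}\Phi'(ct^k)/\Phi'(t)=\kappa\qquad(0<c\le1).
\end{equation}

\paragraph{Upper bound.}
Assume $\kappa<\infty$, fix $n$, and let $t\to\infty$ along a sequence attaining the limit inferior. Let $q\in(t/2,t]$ be a power of two. As in \cite{WG}, let the $X_i$ be the values, at $n$ distinct points, of a uniformly random polynomial of degree less than $k$ over $\mathbb F_q$. They are $k$-wise independent, and $X^n$ is uniform on $q^k$ points. Let $f$ be the normalized indicator of one point. For fixed $\eps\in(0,1)$ and large $t$,
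\[
H_\Phi(f)\le\Phi(0)+\Phi'(t^k),\qquad H_\Phi(g_i)\ge\Phi(q)/q\ge(1-\eps)\Phi'(\eps t/2).
\]
By \eqref{eq:Lambda} and \eqref{eq:slow}, $\Lambda_\Phi(n,k)\le\kappa/(1-\eps)$. Let $\eps\to0$.

\paragraph{Lower bound.}
Fix $0<\kappa'<\kappa$ and $0<\eps<1/2$. Put $c=\eps(\eps^2/2)^k$, and let $n\ge2k/\eps^2$. Let $X^n$ be $k$-wise independent and let $f$ be a density. For $t\ge1$, define
\[
N=\frac1n\sum_i\one_{\{g_i>t\}},\qquad\theta=\E[fN]\le1 .
\]
Then $\E N\le\theta/t$ and $\frac1n\sum_i\E(g_i-t)_+\le\theta$. The $k$-th falling factorial of $nN$ has mean at most $(n\E N)^k$, and it is at least $(\eps^2n/2)^k$ when $N>\eps^2$. Hence $ct^k\PP(N>\eps^2)\le\eps\theta^k\le\eps\theta$.

Multiply the pointwise inequality
\[
f\le\eps t+(\min\{f,ct^k\}-\eps t)_++(f-ct^k)_+
\]
by $N$, take expectations, and split the middle term according to whether $N\le\eps^2$. This gives $\theta\le2\eps\theta+\eps^2\E(f-\eps t)_++\E(f-ct^k)_+$. Thus
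\begin{equation}\label{eq:hockey}
\frac{1-2\eps}n\sum_i\E(g_i-t)_+\le\eps^2\E(f-\eps t)_++\E(f-ct^k)_+ .
\end{equation}

By \eqref{eq:const}, choose $t_0\ge1/\eps$ such that $ct_0^k\ge1$ and $\kappa'\Phi'(t)\le\Phi'(ct^k)$ for all $t\ge t_0$. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_1(x)=\int_{t_0}^\infty\Phi''(t)(x-t)_+dt$. For $x\ge0$,
\[
\int_{t_0}^\infty\Phi''(t)(x-\eps t)_+\,dt\le\frac{\Phi(x)}\eps,\qquad\int_{t_0}^\infty\Phi''(t)(x-ct^k)_+\,dt\le\frac{\Phi(x)}{\kappa'}.
\]
The first bound holds because $\Phi''$ is nonincreasing. In the second, the left side vanishes for $x\le ct_0^k$, and beyond that point its derivative is at most $\Phi'((x/c)^{1/k})\le\Phi'(x)/\kappa'$. Integrating \eqref{eq:hockey} against $\Phi''(t)$ over $t\ge t_0$ gives
\begin{equation}\label{eq:high}
\frac1n\sum_i\E\Phi_1(g_i)\le\frac{\eps+1/\kappa'}{1-2\eps}\,H_\Phi(f).
\end{equation}

The function $\Phi_0$ equals $\Phi$ on $[0,t_0]$ and is affine afterwards. So $\Phi_0(1+w)\le C\min\{w^2,|w|\}$ for some $C=C(\Phi,t_0)$. For $L>1$, split $f=\min\{f,L\}+(f-L)_+$ and center both parts. Use $\min\{(a+b)^2,|a+b|\}\le4a^2+2|b|$, and apply Bessel's inequality to the first part. We obtain
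\begin{align*}
\frac1n\sum_i\E\Phi_0(g_i)&\le4C\Big(\frac{\Var(\min\{f,L\})}n+\E(f-L)_+\Big)\\
&\le4C\Big(\frac2{n\Phi''(L)}+\frac1{\Phi'(L)}\Big)H_\Phi(f).
\end{align*}
Add this to \eqref{eq:high}. The resulting bound is uniform in $X^n$ and $f$. Letting $n\to\infty$ and then $L\to\infty$ in \eqref{eq:Lambda} gives
\[
\lim_{n\to\infty}\Lambda_\Phi(n,k)\ge\frac{1-2\eps}{\eps+1/\kappa'}.
\]
Now let $\eps\to0$ and $\kappa'\to\kappa$. The last assertion of the theorem follows because, by \eqref{eq:WG}, the guaranteed region equals the left side of \eqref{eq:WG} exactly when $\Lambda_\Phi(n,k)=k$. \qed

\end{document}
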